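# What Noise Sampling Costs: A Sharp log K / log(1+M) Law for Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of a multivariate point process sums over $K$ event types and integrates over time. Noise-contrastive estimation replaces this computation with about $M$ noise events per observed event. We determine how much predictive log-likelihood any such shortcut must lose. Consider an arbitrary class of $e^H$ models with total rate at most one, and a stream of length $T$. Exact likelihoods allow cumulative regret $H$. If the learner may only simulate and evaluate the models $M\le K$ times per unit time, then for large problems the minimax regret is
$$(1+o(1))\;H\;\frac{\log\min\{K,\;MT/H\}}{\log(1+M)}.$$
The upper bound comes from a finite-sample guarantee that holds for every data stream and needs no given noise distribution. The lower bound holds for every adaptive algorithm, even when the class contains the true process.

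## 1 Introduction

A point process is usually trained by maximum likelihood. The likelihood must account for every event that did not happen, so it is expensive when there are many event types.

Mei, Wan and Eisner (2020) proposed to avoid this cost by **noise-contrastive estimation** (NCE), which trains the model to tell real events from the events of $M$ noise streams. Their experiments plot held-out log-likelihood against the number of intensity evaluations. Their efficiency theorem concerns a fixed, smooth, correctly specified model in the infinite-data limit. There the asymptotic covariance exceeds the optimum by $O(r/M)$, where $r$ bounds the ratio of the true intensity to the noise intensity. If the noise is the true process, the covariance is inflated by exactly $1+1/M$.

This leaves open the question behind the experiments: *with a given number of intensity evaluations, how good a log-likelihood can be guaranteed?* The ratio $r$ can be as large as $K$, and the true process is not available as noise. Neural models are typically neither identifiable nor correct. It is also conceivable that an unrelated algorithm would do much better.

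We answer the question in the minimax sense, including the leading constant. On a long stream, sampling multiplies the regret by $\log K/\log(1+M)$. In particular:

- One noise stream costs only a factor $\log_2K$, for any model class and any data.
- Coming within a factor $C$ of exact likelihood requires $M\ge K^{1/C-o(1)}$. No algorithm makes the factor $1+1/M$ hold uniformly over model classes.
- The most economical number of noise streams is $e-1$.

Our learner draws its noise from its own current forecast. This requires the ability to simulate the candidate models, and we show that without simulation the factor is of order $K/M$.

## 2 Preliminaries

### 2.1 Event Streams and Model Classes

An **event stream** on $[0,T)$ is a finite set of pairs $(t,k)$ with distinct times $t$ and types $k\in\{1,\dots,K\}$. We take $T$ to be an integer. Several streams can be laid end to end and treated as one.

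A **model** $\theta$ specifies intensities $\lambda^\theta_k(t)\ge0$, which are measurable functions of $t$ and of the events before $t$. We work with a finite class $\Theta$ of at least two models and write $H=\log|\Theta|$. For example, a network whose parameters occupy $d$ bits has $H=d\log2$. We make one assumption about the models.

**Assumption 1 (Unit rate).** *For every model, time and history, $\sum_k\lambda_k^\theta(t)\le1$.*

This is the kind of bound used in the thinning algorithm (Lewis and Shedler, 1979), with the unit of time chosen to make it equal to one.

### 2.2 Exact Likelihood: The Benchmark

The log-likelihood of an intensity function is
$$\ell(\lambda)=\sum_{\text{events }(t,k)}\log\lambda_k(t)-\int_0^T\sum_k\lambda_k(t)\,dt .$$
A learner issues a **forecast** $\hat\lambda_k(t)$ before it sees what happens at time $t$. We require $\mathbb E\int\sum_k\hat\lambda_k\,dt<\infty$. Its **regret** is
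$$\mathrm{Reg}=\max_{\theta\in\Theta}\ \mathbb E\big[\ell(\lambda^\theta)-\ell(\hat\lambda)\big],$$
where the difference is read as $-\infty$ if $\ell(\lambda^\theta)=-\infty$. Each instant is predicted before it is trained on. Hence $\mathrm{Reg}/T$ is the held-out log-likelihood gap per unit time, averaged along the learning curve.

Let $D(y,z)=y\log(y/z)-y+z\ge0$. We will often use the compensation formula (Brémaud, 1981): the expected sum of a nonnegative predictable function over the points of a process equals its expected integral against the intensity. If the data come from $\theta^*\in\Theta$, with intensity $\lambda^*$, it gives
$$\mathrm{Reg}=\mathbb E\int_0^T\sum_kD\big(\lambda^*_k(t),\hat\lambda_k(t)\big)\,dt.\tag{1}$$

The uniform Bayes mixture has likelihood at least $e^{-H}$ times that of any model, so its regret is at most $H$. This is asymptotically the best possible (Appendix B.1). However, the mixture needs the exact sum and integral in $\ell$.

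### 2.3 Noise-Contrastive Estimation and Other Sampling Methods

Suppose that noise events are drawn with total intensity $q_k(t)$. Up to a constant, the objective of Mei et al. (2020) is
$$\sum_{\text{events}}\log\frac{\lambda^\theta_k(t)}{\lambda_k^\theta(t)+q_k(t)}+\sum_{\text{noise events}}\log\frac{q_k(t)}{\lambda_k^\theta(t)+q_k(t)}.\tag{2}$$
It examines the models at only finitely many pairs $(t,k)$. To cover all methods of this kind, we let the learner access the class through two operations. Each may be applied at any time $t$ and with any history.

- **Evaluation** at $(t,k)$ returns the whole function $\theta\mapsto\lambda_k^\theta(t)$.
- **Simulation** of $\theta$ at $t$ returns type $k$ with probability $\lambda_k^\theta(t)$, and no event with the remaining probability. This is one step of thinning.

A learner with **budget $M$** receives an evaluation at each observed event. In addition, it may make at most $MT$ evaluations and at most $MT$ simulations. It may choose them adaptively and make them whenever it likes.

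At time $t$ the learner supplies a prediction rule, based on what it has seen before $t$. The rule maps the current table $(\lambda_k^\theta(t))_{\theta,k}$ to the forecast $\hat\lambda(t)$. A fitted parameter $\hat\theta$ is one such rule, and a weighted ensemble is another. The rule is applied by whoever scores the forecast, so scoring reveals nothing to the learner.

## 3 Contrasting Against the Current Forecast

The learner keeps normalized weights $w_\theta$, initially uniform. It has four parameters: $m>0$, $c\ge0$, $0<\eta<1$ and $U>1$. We call $(\eta,m,U)$ **admissible** if
$$U^\eta+m\,e^{-\eta(U-1)/m}\le1+m.\tag{3}$$
For large $U$, this says roughly that $1/\eta\ge\log U/\log(1+m)$.

We give two update rules. Both use the weights held just before time $t$, and we suppress the argument $t$.

**The importance-sampling update.** Forecast a power mean of the models, and draw noise from the forecast plus a floor:
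$$\hat\lambda_k=\Big(\sum_\theta w_\theta(\lambda_k^\theta)^\eta\Big)^{1/\eta},\qquad q_k=m(\hat\lambda_k+c).$$
At a real event of type $k$, multiply $w_\theta$ by $(\lambda^\theta_k/\hat\lambda_k)^\eta$. At a noise event of type $k$, multiply it by $\exp\{-\eta(\lambda_k^\theta-\hat\lambda_k)/q_k\}$. Then renormalize. If $\hat\lambda_k=0$ at a real event, every model has likelihood zero, and we skip the update.

**The NCE update.** Take $c>0$. Let $\hat\lambda_k\ge0$ and $q_k$ solve
$$\sum_\theta w_\theta\frac{\lambda^\theta_k}{\lambda^\theta_k+q_k}=\frac{\hat\lambda_k}{\hat\lambda_k+q_k},\qquad q_k=m\hat\lambda_k+(m+1)c.\tag{4}$$
Multiply $w_\theta$ by $\lambda_k^\theta/(\lambda_k^\theta+q_k)$ at a real event and by $q_k/(\lambda_k^\theta+q_k)$ at a noise event. Then renormalize. The weights are thus proportional to the exponential of objective (2).

### 3.1 Sampling the Noise Events

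Under both rules, $q_k=m\hat\lambda_k+f$ for a constant $f$. Under both rules, Jensen's inequality also gives $\hat\lambda_k\le\bar\lambda_k:=\sum_\theta w_\theta\lambda_k^\theta$. So the noise can be drawn without summing over types.

Run a Poisson clock of rate $m+Kf$, and do the following at each tick.

1. With probability $m/(m+Kf)$, draw $\theta\sim w$ and simulate it. Otherwise draw a type uniformly.
2. If this yields a type $k$, evaluate at $(t,k)$. Accept the pair as a noise event with probability $q_k/(m\bar\lambda_k+f)$.

The proposals have intensity $m\bar\lambda_k+f$, so the accepted events have intensity $q_k$.

### 3.2 Computational Cost

Each tick uses at most one simulation and one evaluation. Our budget therefore counts the pairs $(t,k)$ that enter the training objective. It does not count the work of optimizing or averaging that objective over $\Theta$. This convention strengthens our lower bound, but our upper bounds should not be read as bounds on running time.

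Simulation can be much cheaper than summation. Suppose that $\lambda_k^\theta$ is a hierarchical, coarse-to-fine intensity of total rate at most one, multiplied by an arbitrary neural gate in $[0,1]$. Both factors may be learned. A simulation takes one pass down the hierarchy and one call to the gate, whereas the total intensity takes $K$ calls. Proposition 4 treats the case in which simulation is unavailable.

### 3.3 Theoretical Guarantees: The Exact Minimax Regret

Fix $K$, $M$, $T$ and $|\Theta|$. Let $R_{\rm any}$ be the minimax regret of learners with budget $M$. Here the worst case is over all classes satisfying Assumption 1 and all data distributions with at most $T$ events in expectation. Let $R_{\rm true}\le R_{\rm any}$ be the same quantity when the data must come from a model in the class. Define the **effective number of types**
$$K_{\rm eff}=\min\{K,\;MT/H\}.$$

**Theorem 1 (Optimality).** *Fix $M_0>0$. Consider any sequence of problems with $M_0\le M\le K$ along which $K$, $T/H$ and $H/\log K_{\rm eff}$ tend to infinity. Then $R_{\rm any}$ and $R_{\rm true}$ both equal*
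$$(1+o(1))\;H\;\frac{\log K_{\rm eff}}{\log(1+M)}.$$

The last two growth conditions are mild. They say that the stream is long relative to the size of the model, and that naming a model takes many more bits than naming one of $K_{\rm eff}$ types.

The upper bound follows from a finite-sample result.

**Theorem 2 (Arbitrary streams).** *Let $(\eta,m,U)$ be admissible and $c\ge0$. For every fixed stream and every $\theta\in\Theta$, the importance-sampling update satisfies*
$$\mathbb E\big[\ell(\lambda^\theta)-\ell(\hat\lambda)\big]\le\frac H\eta+\frac{(1+m)T}{U}\big(1-(U-1)c\big)_+ .$$
*The expectation is over the noise only. The clock has rate $m(1+Kc)$.*

For example, let $K=10^4$, $m=2$, $c=1/(4K)$, $U=4K+1$ and $\eta=1/10$. Then $2.5$ ticks per unit time give regret at most $10H$, whatever the models, the data and the horizon.

When the class contains the true process, objective (2) gives the same guarantee.

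**Theorem 3 (Optimality of the NCE objective).** *Let $(\eta,m,U)$ be admissible and $c=1/(U-1)$. If the data come from a model in $\Theta$, the NCE update has regret at most $H/\eta$. Its clock has rate $m+(m+1)Kc$. When $K_{\rm eff}=K$, it can be tuned to attain the value of $R_{\rm true}$ in Theorem 1.*

Condition (3) also explains the classical efficiency factor. A Taylor expansion at $U=1$ shows that every $\eta<m/(1+m)$ is admissible for $U$ close to one. So $1+1/m$ is the price of comparing models that nearly agree everywhere. The larger price in Theorem 1 comes from models that disagree greatly in rare places.

The lower bound uses exactly such models. Each has occasional spikes, at which the intensity of one type is multiplied by $U=K_{\rm eff}^{1-o(1)}$. The true model has fewer spikes than its rivals, so that real events land on its spikes only about $1+M$ times as often as on a rival's. Exact likelihood penalizes the rivals for all their empty spikes, but a sampling method finds few of them. Each event at a true spike then costs about $\log U$ nats and supplies only $\log(1+M)$ nats of evidence. The learner needs $H$ nats to identify the true model. Appendix B makes this precise for arbitrary adaptive learners.

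**The best noise ratio.** Suppose that $K_{\rm eff}=K$. The evaluation allowance, counting real events, is $(1+M)T$. Its product with the optimal gap $R_{\rm any}/T$ is asymptotically
$$\frac{1+M}{\log(1+M)}\,H\log K .$$
This is smallest at $M=e-1$, where it equals $eH\log K$. For a method that sums over all types once per unit time, the product is at least of order $HK$.

Finally, the logarithmic dependence on $K$ requires simulation.

**Proposition 4 (Evaluation alone).** *Suppose that simulations are forbidden, $M\le K$ and $T\ge KH/M$. Then $R_{\rm any}$ and $R_{\rm true}$ lie between two absolute positive constants times $HK/M$.*

## 4 Related Work

NCE is due to Gutmann and Hyvärinen (2010), and Ma and Collins (2018) analyzed it for conditional models. Logistic objectives for point processes appear in Baddeley et al. (2014) and Mei et al. (2020). Importance-sampled likelihoods were compared with NCE by Pihlaja et al. (2010), Riou-Durand and Chopin (2018) and Chehab et al. (2023). These analyses are asymptotic and concern fixed parametric models.

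Ryu et al. (2025) give finite-sample rates for bounded exponential families. Micaletto (2026) gives finite-sample bounds for estimating normalizing constants by classification. Lee et al. (2022) prove lower bounds for NCE with Gaussian noise. Blanc and Rendle (2018) and Rawat et al. (2019) study the bias of sampled softmax. To our knowledge, no earlier work determines the log-likelihood attainable over arbitrary classes by all algorithms with a given budget of simulations and evaluations.

Using the current model as noise is an old idea. See Gutmann and Hyvärinen (2010), Goodfellow (2014), Mei et al. (2020) and Xu (2022), as well as local case-control sampling (Fithian and Hastie, 2014). Sonobe et al. (2026) study a posterior built from the NCE objective and analyze it asymptotically under fixed noise.

Our upper bounds use the potential argument of Vovk (1990). Importance-weighted losses are used similarly in label-efficient prediction (Cesa-Bianchi et al., 2005), and Gaïffas and Guilloux (2009) aggregate counting-process intensities by exponential weights. What we add is the joint choice of forecast and noise that leads to (3). The change of measure in Lemma 3 follows converse proofs for channel coding (Verdú and Han, 1994). A ceiling logarithmic in the sample size is also familiar from mutual information estimation (McAllester and Stratos, 2020), although that is a different problem.

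## 5 Conclusion

Replacing the sum and integral in a point-process likelihood by $M$ samples per unit time multiplies the minimax regret by $\log K_{\rm eff}/\log(1+M)$. The factor is the same with and without misspecification, and it is attained by drawing noise from the current forecast. The result is a worst-case statement about black-box classes. Particular architectures may allow smaller regret, and we have not shown that gradient descent attains the bound.

# Appendices

## A Proof Details for the Upper Bounds

We prove the regret bounds of Theorems 2 and 3 on $[0,\tau]$, where $\tau\le T$ is any stopping time of the clock. This lets us enforce a hard budget in Appendix A.4.

### A.1 Two Scalar Inequalities

**Lemma 1.** *Let $(\eta,m,U)$ be admissible, and put $\psi(u)=u^\eta+me^{-\eta(u-1)/m}$.*

*(a) For all $u\ge0$, $\ \psi(u)\le1+m+\eta U^{\eta-1}(u-U)_+$.*

*(b) For $0<u\le U$, $\ D(u+m,1+m)\le(1-\eta)D(u,1)$.*

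*Proof.* (a) We have $\psi(1)=1+m$. The derivative $\psi'(u)=\eta(u^{\eta-1}-e^{-\eta(u-1)/m})$ has the sign of
$$\chi(u)=\eta(u-1)/m-(1-\eta)\log u,$$
which is strictly convex and vanishes at $1$. If $\chi'(1)\ge0$, then $\psi$ increases strictly on $[1,\infty)$, contradicting (3). So $\chi'(1)<0$.

It follows that $\psi$ increases on $[0,1]$, then decreases, and then increases again. Its maximum on $[0,U]$ is therefore $\max\{\psi(1),\psi(U)\}=1+m$. For $u>U$, use $\psi'(u)\le\eta U^{\eta-1}$.

(b) By the log-sum inequality and part (a),
$$u\log\frac u{u^\eta}+m\log\frac m{me^{-\eta(u-1)/m}}\ \ge\ (u+m)\log\frac{u+m}{\psi(u)}\ \ge\ (u+m)\log\frac{u+m}{1+m}.$$
The left side equals $(1-\eta)u\log u+\eta(u-1)$. Subtracting $u-1$ from both ends gives the claim. ∎

### A.2 Proof of Theorem 2

Fix the stream and a model $\theta$ with $\ell(\lambda^\theta)>-\infty$. The weight of $\theta$ stays positive, so $\hat\lambda_k>0$ wherever $\lambda^\theta_k>0$.

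Apply the multiplicative updates without renormalizing, starting from weights $e^{-H}$. Let $Z$ be the total weight. The weight of $\theta$ is at most $Z$, so
$$\eta\sum_{\text{events}}\log\frac{\lambda_k^\theta}{\hat\lambda_k}-\eta\sum_{\text{noise}}\frac{\lambda_k^\theta-\hat\lambda_k}{q_k}\ \le\ H+\log Z_\tau.\tag{5}$$
By compensation, the noise sum has expectation $\mathbb E\int_0^\tau\sum_k(\lambda_k^\theta-\hat\lambda_k)\,dt$. Here we use that both intensities have total rate at most one and vanish wherever $q_k=0$. Thus the left side of (5) has expectation $\eta\,\mathbb E[\ell(\lambda^\theta)-\ell(\hat\lambda)]$.

It remains to bound $Z_\tau$. A real event leaves $Z$ unchanged, by the definition of the power mean. A noise event of type $k$ multiplies $Z$ by
$$G_k=\sum_\vartheta w_\vartheta\, e^{-\eta(u_\vartheta-1)/m},\qquad u_\vartheta=\frac{\lambda_k^\vartheta+c}{\hat\lambda_k+c}.$$
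The reverse Minkowski inequality, valid for $0<\eta<1$, gives $\sum_\vartheta w_\vartheta u_\vartheta^\eta\ge1$. Averaging Lemma 1(a) over $\vartheta$ therefore gives
$$m(G_k-1)\le\eta U^{\eta-1}\sum_\vartheta w_\vartheta(u_\vartheta-U)_+.$$
Multiply by $\hat\lambda_k+c$ and sum over the types with $q_k>0$:
$$\sum_kq_k(G_k-1)_+\le\eta U^{\eta-1}\sum_\vartheta w_\vartheta\sum_k\big(\lambda_k^\vartheta-(U-1)c\big)_+\le\eta\,\frac{1+m}U\big(1-(U-1)c\big)_+ .$$
The last step uses Assumption 1 and $U^\eta\le1+m$.

Since $\log Z_\tau\le\sum_{\text{noise}}(G_k-1)_+$, compensation bounds $\mathbb E\log Z_\tau$ by $T$ times the right side. Substitute this into (5) and divide by $\eta$. The clock rate follows from Section 3.1 with $f=mc$. ∎

### A.3 Proof of the Regret Bound in Theorem 3

Equation (4) is equivalent to
$$\sum_\theta w_\theta\,\frac{\lambda_k^\theta-\hat\lambda_k}{\lambda_k^\theta+m\hat\lambda_k+(m+1)c}=0 .$$
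The left side is continuous and strictly decreasing in $\hat\lambda_k$. It is nonnegative at $0$ and nonpositive at $1$, so there is a unique solution. Concavity of $y\mapsto y/(y+q_k)$ gives $\hat\lambda_k\le\bar\lambda_k$, as Section 3.1 requires. Almost surely $w_{\theta^*}$ stays positive, so $\hat\lambda_k>0$ wherever $\lambda^*_k>0$.

By (4), the normalizer of the weight update is $\hat\lambda_k/(\hat\lambda_k+q_k)$ at a real event and $q_k/(\hat\lambda_k+q_k)$ at a noise event. The weight $w_{\theta^*}$ starts at $e^{-H}$ and never exceeds one. Hence
$$\sum_{\text{events}}\log\frac{\lambda_k^*}{\hat\lambda_k}-\sum_{\text{events and noise}}\log\frac{\lambda_k^*+q_k}{\hat\lambda_k+q_k}\le H.$$
The terms of the second sum are bounded because $q_k\ge c$. The negative part of the first sum is integrable because $\lambda^*\log(\hat\lambda/\lambda^*)\le\hat\lambda$. Compensation gives
$$\mathbb E\int_0^\tau\sum_k\Big[D(\lambda_k^*,\hat\lambda_k)-D(\lambda_k^*+q_k,\hat\lambda_k+q_k)\Big]dt\le H.\tag{6}$$

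Apply Lemma 1(b) with $u=(\lambda_k^*+c)/(\hat\lambda_k+c)\le(1+c)/c=U$, and multiply by $\hat\lambda_k+c$. Since $D$ is homogeneous,
$$D(\lambda_k^*+q_k,\hat\lambda_k+q_k)\le(1-\eta)D(\lambda_k^*+c,\hat\lambda_k+c)\le(1-\eta)D(\lambda_k^*,\hat\lambda_k).$$
The second step holds because $D(y+c,z+c)$ has derivative $\log r-r+1\le0$ in $c$, where $r=(y+c)/(z+c)$.

So each summand in (6) is at least $\eta D(\lambda_k^*,\hat\lambda_k)$. By (1), the regret is at most $H/\eta$. ∎

### A.4 Tuning and the Hard Budget

We now prove the upper bound in Theorem 1 and the last claim of Theorem 3. Set
$$\delta=\max\Big\{\frac1{\log K_{\rm eff}},\,T^{-1/4}\Big\},\qquad m=\Big(1-\big(2+\tfrac1{M_0}\big)\delta\Big)M,$$
$$U=1+\frac{K_{\rm eff}}\delta,\qquad \eta=\frac{\log(1+(1-\delta)m)}{\log U}.$$
Then $\delta\to0$, and eventually $0<m\le M\le K_{\rm eff}$ and $0<\eta<1$. By concavity of the logarithm,
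$$\frac1\eta=(1+o(1))\frac{\log K_{\rm eff}}{\log(1+M)}.$$

**Admissibility.** Since $\log(1+y)/y$ is decreasing, eventually
$$\frac{\eta(U-1)}m\ge\frac{(1-\delta)\log(1+K_{\rm eff})}{\delta\log U}=\frac{1-o(1)}\delta\ge\log\frac1\delta .$$
Together with $U^\eta=1+(1-\delta)m$, this gives (3).

**The floor.** If $K_{\rm eff}=K$, take $c=1/(U-1)=\delta/K$. The second term in Theorem 2 then vanishes, and Theorem 3 also applies. If $K_{\rm eff}<K$, take $c=0$. The second term is then at most $\delta H(1+M)/M=o(H)$. In every case the clock rate is at most $m+(m+1)\delta\le(1-\delta)M$.

**The budget.** Let $\tau$ be the time of tick number $\lfloor MT\rfloor$, or $T$ if that is earlier. After $\tau$, stop sampling and forecast the unweighted average of the models. Relative to any model, this loses at most $H$ per event and $1$ per unit time.

A Chernoff bound gives, eventually,
$$\Pr(\tau<T)\le e^{-\delta^2MT/8}\le e^{-M_0\sqrt T/8}.$$
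The clock is independent of the stream. So the added regret is at most $(H+1)T\Pr(\tau<T)=o(H)$. ∎

## B Proof Details for the Lower Bound

In this appendix, put
$$L=\log K_{\rm eff},\qquad B=\lfloor K_{\rm eff}/L\rfloor,\qquad U=B/L^2,\qquad a=1+M.$$
Then $\log U=(1-o(1))L$ and $L=o(H)$. We must show that $R_{\rm true}\ge(1-o(1))HL/\log a$. We treat the cases $a>U$ and $a\le U$ separately.

### B.1 Large Budgets

If $a>U$, then $L/\log a\le1+o(1)$. It suffices to show that even a learner who knows the class has regret at least $(1-o(1))H$.

Let $d=\lfloor\log_2|\Theta|\rfloor$, and split $[0,T)$ into $d$ equal intervals. On interval $i$, model $\theta\in\{1,2\}^d$ gives intensity one to type $\theta_i$ and zero to the other types. Pad the class with duplicates, and draw $\theta^*$ uniformly from $\{1,2\}^d$.

Until the first event of interval $i$, the value $\theta_i^*$ remains uniform. During that time the integrand of (1) has conditional mean at least $\log2$. The average regret is therefore at least $d(1-e^{-T/d})\log2=(1-o(1))H$.

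### B.2 A Random Class of Models with Spikes

Assume from now on that $a\le U$. Fix $\varepsilon\in(0,1)$, and define
$$b=\frac1{B+U},\qquad\gamma=\frac aU\le1,\qquad p=\frac{(1-\varepsilon)H}{Ta\log a},\qquad\rho=Bp.$$
From $a\log a\ge M$, $K_{\rm eff}\le MT/H$ and $M\ge M_0$, we obtain
$$\rho\le1/L,\qquad bU\le L^{-2},\qquad bB=1-o(1),\qquad pMT\le H,\qquad paT=O(H).\tag{7}$$

Call $[j-1,j)$ **slot** $j$, for $j=1,\dots,T$. Each model has a **spike location** $S_{\theta j}\in\{0,1,\dots,B\}$ in each slot, where $0$ means no spike. Throughout slot $j$,
$$\lambda_k^\theta(t)=\begin{cases}bU&\text{if }k=S_{\theta j},\\ b&\text{if }k\le B\text{ and }k\ne S_{\theta j},\\0&\text{if }k>B.\end{cases}$$
These are Poisson processes, and they satisfy Assumption 1.

We use three laws for the class and the stream.

- Under $P_0$, the $S_{\theta j}$ are independent and take each nonzero value with probability $p$. The stream is an independent Poisson process with rate $b$ for each type $k\le B$.
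- Under $P_\theta$, the spike locations are drawn in the same way, except that those of $\theta$ take each nonzero value with probability $\gamma p$. The stream is drawn from model $\theta$.
- Under $\bar P$, we draw $\theta^*$ uniformly and then use $P_{\theta^*}$.

The worst-case regret is at least the $\bar P$-average of (1), so we bound that average.

We strengthen the learner by letting a simulation of $\theta$ in slot $j$ reveal $S_{\theta j}$ itself. Call this a **peek**. We also condition on the learner's random seed, so that it is deterministic.

The learner's **record** at time $t$ consists of the events and answers received before $t$. Every answer is a conjunction of statements about individual variables $S_{\theta j}$, and every query is determined by earlier information. Given the events, observing a particular record is therefore equivalent to observing that
$$S_{\theta j}\in A_{\theta j}\quad\text{for all }\theta,j$$
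for certain sets $A_{\theta j}$. Each set either contains $0$ or is a singleton $\{k\}$ with $k\ge1$.

Let $\Delta_j\in[0,1]$ be the length of the part of slot $j$ before $t$, and let $n_{jk}$ count the type-$k$ events there. Put $e_j=\exp\{-b(U-1)\Delta_j\}$ and
$$r_j(0)=\frac{1-\gamma\rho}{1-\rho},\qquad r_j(k)=\gamma e_jU^{n_{jk}}\quad(k\ge1).$$
For all the spike locations together with the events before $t$, the density of $P_\theta$ relative to $P_0$ is $\prod_jr_j(S_{\theta j})$. So the record has likelihood ratio
$$\Lambda_\theta=\prod_jE_0\big[r_j(S_{\theta j})\mid S_{\theta j}\in A_{\theta j}\big],\tag{8}$$
where the events and the sets are held fixed in each expectation. The posterior of $\theta^*$ under $\bar P$ is $w_\theta=\Lambda_\theta/\sum_\vartheta\Lambda_\vartheta$.

Observed events are always evaluated. Hence if $0\in A_{\theta j}$, then $n_{jk}=0$ for every nonzero $k\in A_{\theta j}$.

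### B.3 The True Model Stays Hidden

All $o(\cdot)$ terms below are uniform over learners, models and times $t\le T$.

**Lemma 2.** *Suppose that the learner peeks at $\theta$ at most $1/\rho$ times. Then $P_\theta\big(\log\Lambda_\theta>(1-\varepsilon/2)H\big)=o(1)$.*

*Proof.* If $A_{\theta j}=\{k\}$ with $k\ge1$, the $j$th factor in (8) is at most $\gamma U^{n_{jk}}$. If $A_{\theta j}$ contains $0$ and omits $i_j$ of the $B$ types, the factor is
$$\frac{1-\gamma\rho+(B-i_j)\gamma pe_j}{1-i_jp}\le\exp\Big\{-\gamma\rho(1-e_j)+\frac{i_jp}{1-\rho}\Big\}.$$
Let $N$ be the number of events before $t$. An evaluation excludes at most one type in these slots, and a peek excludes at most $B$. So $\sum_ji_j\le MT+N+B/\rho$. It follows that
$$\log\Lambda_\theta\le X:=\frac{p(MT+N)+1}{1-\rho}+\sum_jY_j,$$
where
$$Y_j=\begin{cases}-\gamma\rho(1-e_j)&\text{if }S_{\theta j}=0,\\0&\text{if }S_{\theta j}=k\ge1\text{ and }n_{jk}=0,\\\log a+(n_{jk}-1)\log U&\text{if }S_{\theta j}=k\ge1\text{ and }n_{jk}\ge1.\end{cases}$$
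The variable $X$ does not depend on the learner, and the slots contribute to it independently.

Under $P_\theta$, model $\theta$ has a spike in slot $j$ with probability $\gamma\rho$. In that case the number $n$ of events at the spike is Poisson with mean $\sigma_j=bU\Delta_j\le L^{-2}$. Thus $\Pr(n\ge1)\le\sigma_j$, and both $E(n-1)_+$ and $E(n-1)_+^2$ are at most $\sigma_j^2$. We also have
$$\gamma\rho\,\sigma_j=bB\,pa\Delta_j,\qquad(1-o(1))\sigma_j\le1-e_j\le\sigma_j .$$
These facts and (7) give
$$E_\theta Y_j\le pa\Delta_j\big(\log a-1+o(1)\big),\qquad E_\theta Y_j^2\le pa\,(3+2\log^2a).$$

Assumption 1 gives $E_\theta N\le t$ and $\operatorname{Var}_\theta N\le2T$. Since $a\log a-a+1\ge0$,
$$E_\theta X\le pMT+pt\,(a\log a-a+1)+o(H)\le pTa\log a+o(H)=(1-\varepsilon)H+o(H).$$
Moreover,
$$\operatorname{Var}_\theta X=O\big(paT(1+\log^2a)\big)=O(HL)=o(H^2).$$
Chebyshev's inequality completes the proof. ∎

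The next lemma removes the restriction on peeks.

**Lemma 3.** *For an arbitrary learner, let $\mathcal E_\theta$ be the event that it peeks at $\theta$ more than $1/\rho$ times before $t$, or that $w_\theta>1/B$ at time $t$. Then $\bar P(\mathcal E_{\theta^*})=o(1)$.*

*Proof.* Fix $\theta$. Modify the learner so that it stops querying just before it would exceed $1/\rho$ peeks at $\theta$. It continues to receive the events and their evaluations.

The modified record determines $\mathcal E_\theta$. Indeed, if the modified learner has stopped, then $\mathcal E_\theta$ holds, and otherwise the two records agree. Applying Lemma 2 to the modified learner and changing measure gives
$$P_\theta(\mathcal E_\theta)\le o(1)+e^{(1-\varepsilon/2)H}P_0(\mathcal E_\theta).$$

On any run of the original learner, at most $\rho MT\le BH$ models receive more than $1/\rho$ peeks. At most $B$ models have weight above $1/B$. So $\sum_\theta P_0(\mathcal E_\theta)\le B(H+1)$. Averaging over the $e^H$ models yields
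$$\bar P(\mathcal E_{\theta^*})\le o(1)+e^{-\varepsilon H/2}B(H+1)=o(1),$$
because $\log B=o(H)$. ∎

### B.4 The Spikes of a Hidden Model Cannot Be Forecast

Fix $t$ in slot $j$. The forecast may depend on the record and on the current table, which amounts to $(S_{\theta j})_\theta$. Let $\pi_k$ be the probability that $S_{\theta^*j}=k$ given both.

The conditional mean of $D(\lambda_k^*,z)$ is minimized when $z$ is the conditional mean of $\lambda_k^*$. Forecasts do not affect the record, so we may assume that
$$\hat\lambda_k=b\big(1+(U-1)\pi_k\big)\qquad(k\le B).$$
If $S_{\theta^*j}=k$ and $\pi_k\le1/U$, then $\hat\lambda_k\le2b$, and so
$$D(\lambda_k^*,\hat\lambda_k)\ge bU(\log U-2).\tag{9}$$
We show that this happens at almost every true spike.

**The posterior after seeing the table.** Let $Q_\theta$ be the $P_0$-law of $S_{\theta j}$ conditioned on $A_{\theta j}$. Given the record and $\theta^*=\theta$, the spike locations in slot $j$ are independent across models. A model $\vartheta\ne\theta$ has law $Q_\vartheta$. Model $\theta$ has density $s_\theta=r_j/E_{Q_\theta}r_j$ relative to $Q_\theta$.

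If $A_{\theta j}$ is a singleton, then $s_\theta=1$ on it. Otherwise $r_j(0)\ge1$, while $r_j$ takes the common value $\gamma e_j\le1$ on the rest of $A_{\theta j}$. In both cases, $s_\theta(0)\ge1$ and $s_\theta(k)\le1$ for $k\ge1$ whenever these arguments lie in $A_{\theta j}$.

Given the table as well, the posterior of $\theta^*$ is proportional to $w_\theta s_\theta(S_{\theta j})$. Put $V_k=\sum_\theta w_\theta\mathbf 1\{S_{\theta j}=k\}$. Then $\pi_k\le V_k/V_0$, and $\pi_k=0$ if $V_k=0$. Consequently
$$\pi_k>1/U\quad\Longrightarrow\quad UV_k+(1-V_0)>1.$$
Let $\mu_k=\sum_\theta w_\theta Q_\theta(k)$ and $\nu=\sum_{k\ge1}\mu_k\le1$. Markov's inequality gives
$$\bar P\big(\pi_k>1/U\ \big|\ \text{record},\ \theta^*,\ S_{\theta^*j}=k\big)\le U(w_{\theta^*}+\mu_k)+w_{\theta^*}+\nu.\tag{10}$$

**The loss at time $t$.** Call a type $k$ **open** if $\{0,k\}\subseteq A_{\theta^*j}$, and let $O_t\le B$ be the number of open types. Given the record and $\theta^*$, each open type is the true spike with probability at least $\gamma pe_j\ge\gamma p(1-L^{-2})$.

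Combine this with (9) and (10), and sum over the open types. Given the record and $\theta^*$, the integrand of (1) has mean at least
$$(1-L^{-2})\,\gamma p\,bU(\log U-2)\,\Big[O_t-B\,\mathbf 1\{w_{\theta^*}>1/B\}-(2U+1)-B\nu\Big].\tag{11}$$

**The three subtracted terms have mean $o(B)$.** For the first, this is Lemma 3. For the second, use $U=B/L^2$.

For the third, a model with $0\in A_{\theta j}$ has $1-Q_\theta(0)\le\rho$. The total weight of the remaining models is the posterior probability that $\theta^*$ is one of them. Its mean is at most $\bar P(S_{\theta^*j}\ne0)\le\rho$. Hence $\bar E\nu\le2\rho=o(1)$.

**Almost all types are open.** Suppose that $\theta^*$ has no spike in a slot and is never peeked at there. Then every type $k\le B$ that is not evaluated in that slot is open.

The expected number of slots with a true spike is at most $\rho T=o(T)$. By Lemma 3 at $t=T$, the expected number of slots in which $\theta^*$ is peeked at is at most $1/\rho+o(T)$. This is $o(T)$, because $a\log a\le UL=B/L$ implies
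$$\frac1\rho\le\frac{T}{(1-\varepsilon)LH}.$$
The expected total number of evaluations is at most $aT\le UT=o(BT)$. Therefore
$$\int_0^T\bar E\,O_t\,dt=(1-o(1))BT.$$

Finally, take expectations in (11) and integrate over $t$. Using $\gamma U=a$ and $bB=1-o(1)$, we obtain
$$R_{\rm true}\ge(1-o(1))\,paT\log U=(1-o(1))(1-\varepsilon)\frac{HL}{\log(1+M)}.$$
Since $\varepsilon$ was arbitrary, this completes the proof of Theorem 1. ∎

## C Proof Details for Evaluation Alone

**Upper bound.** Apply Theorem 2 with $U=2$, $c=1$, $m=M/(4K)$ and $\eta=m/4$. These values are admissible, because
$$2^{m/4}-1\le m(2^{1/4}-1)\le m(1-e^{-1/4}).$$
The regret is at most $16HK/M$. Since $q_k\le2m$, the noise can be obtained by thinning uniform proposals of total rate $M/2$, without any simulation. Enforcing the budget as in Appendix A.4 adds at most $2(H+1)Te^{-MT/32}=O(H/M)$.

**Lower bound.** Let $d=\lfloor\log_2|\Theta|\rfloor$ and $\rho=Kd/(16MT)<1/2$. Draw $\theta^*$ uniformly from $\{0,1\}^d$, padding the class with duplicates as before. Split time into $d$ equal epochs, and split each epoch into slots of length $\Delta$. We will let $\Delta\to0$ with everything else fixed.

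Each slot is independently *live* with probability $\rho$. A live slot has one uniformly chosen live type and a binary label. In epoch $i$, the label equals $\theta_i^*$ with probability $1/3$. Model $\theta$ gives the live type intensity $1$ if the label equals $\theta_i$, and intensity $1/2$ otherwise. All other intensities are zero.

As in (8), the likelihood of the record factors over slots. A slot whose live type has not been found does not affect the odds of $\theta_i^*$. Now consider a slot whose live type has been found, with $n$ events in an elapsed time $\Delta'\le\Delta$. It multiplies the odds that $\theta_i^*$ equals its label by
$$\frac{\tfrac13e^{-\Delta'}}{\tfrac23\,2^{-n}e^{-\Delta'/2}}=2^{n-1}e^{-\Delta'/2}.$$
With probability tending to one, no slot contains two events and there are at most $\Delta^{-1/2}$ events in all. The slots containing events then change the odds by a total factor $1+o(1)$.

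Call an epoch *spoiled* once an evaluation finds a live type in one of its slots that has no event so far. Each evaluation makes such a discovery with conditional probability at most $\rho/(K(1-\rho))\le2\rho/K$. So at most $2\rho MT/K=d/8$ epochs are spoiled in expectation. The slots that contain an event or an evaluation have expected total length $O(\Delta)$.

Thus, for an expected total time of at least $(7/8-o(1))T$, the current slot is untouched and the posterior of $\theta_i^*$ is uniform up to $o(1)$. At such a time the slot is live with probability $\rho-o(1)$. Given the table, the true intensity of the live type is then $1$ with probability $1/3+o(1)$, and $1/2$ otherwise. Any forecast therefore loses at rate at least $c_0-o(1)$, where
$$c_0=\tfrac13D(1,\tfrac23)+\tfrac23D(\tfrac12,\tfrac23)>0.$$
Letting $\Delta\to0$ gives $R_{\rm true}\ge\tfrac78c_0\rho T$, which is at least an absolute constant times $HK/M$. ∎
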